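\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\eps}{\varepsilon}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Limited Advice, Constant Regret, and Kraft's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When every expert can be consulted, a mixable loss allows regret of order $B_i$
against each expert $i$ whenever $\sum_i e^{-B_i}\le 1$. We determine what
replaces this condition when only $m\ge2$ experts can be consulted per round.
For a bounded mixable loss the bounds $B_i$ are achievable, up to a constant
factor, exactly when $\sum_i\bigl(e^{-B_i}+1/(mB_i)\bigr)\le1$. The pool of
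experts may be countably infinite. Rescalings of the same inequality
characterise the achievable bounds for log loss and for absolute loss. The upper
bounds come from an aggregating algorithm whose potential has a harmonic tail.
\end{abstract}

\section{Introduction}

A learner that combines many predictors rarely trusts them all equally. Bayesian
mixtures and the aggregating algorithm of \citet{Vovk90,Vovk98} express such
preferences with a prior, and charge for each expert the logarithm of its inverse
prior weight. The bounds that can be promised simultaneously are therefore
governed by Kraft's inequality. This is what makes it possible to favour a
trusted baseline, or to compete with an infinite list of models. Both methods,
however, evaluate every expert on every round. When only a few evaluations can be
afforded, existing guarantees give one common bound for a finite pool, and they
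become vacuous as the pool grows. We ask which collections of bounds, one for
each expert, can be guaranteed under such a budget.

Write $R_i$ for the regret promised against expert $i$, $m$ for the number of
experts consulted per round, and $T$ for the horizon. The answer is that one sum
over the experts must be at most one. The table gives its terms, up to constant
factors in the $R_i$.
\begin{center}
\begin{tabular}{llc}
\toprule
Advice & Loss & Term for expert $i$\\
\midrule
Unlimited (classical) & mixable & $e^{-R_i}$\\
$m\ge2$ (Theorem~\ref{thm:mixable}) & bounded mixable & $e^{-R_i}+1/(mR_i)$\\
$m\ge2$ (Theorem~\ref{thm:log}) & log loss & $e^{-R_i}+\ln T/(mR_i)$\\
$m\ge2$ (Theorem~\ref{thm:general}) & absolute loss & $e^{-R_i^2/T}+T/(mR_i^2)$\\
\bottomrule
\end{tabular}
\end{center}
The new term has a simple meaning. For a bounded mixable loss, an expert that is
promised regret $R_i$ must be checked about once every $R_i$ rounds, for ever, and
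these frequencies must fit in the budget. The substance of the result is that
nothing more is needed, although each check is noisy and the horizon is unbounded.

Several ingredients of our algorithm are known, and we attribute them in
\S\ref{sub:related}. What is new is the characterisation, together with the
potential that attains it without any logarithmic overhead.

\subsection{Prediction With Limited Advice and Mixability}

A game has a set $\mathcal A$ of predictions, a set $\mathcal Y$ of outcomes, a
loss $\ell:\mathcal A\times\mathcal Y\to[0,\infty]$, a finite or countable pool of
experts, and an integer budget $m\ge2$. We call the loss \emph{bounded} if its
values lie in $[0,1]$. The advice $a_i^t\in\mathcal A$ and the outcomes
$y^t\in\mathcal Y$ are arbitrary and are fixed before play. On round $t$ the
player queries at most $m$ experts, one after another if it wishes, and sees their
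advice. It then predicts $\hat a^t$ and sees $y^t$. With
$\ell_i^t:=\ell(a_i^t,y^t)$, its regret against expert $i$ is
\[
\regret_i^T:=\E\sum_{t=1}^T\ell(\hat a^t,y^t)-\sum_{t=1}^T\ell_i^t ,
\]
where the expectation is over the player's randomisation. A \emph{profile} $(R_i)$
is \emph{achievable at horizon $T$} if one strategy guarantees
$\regret_i^T\le R_i$ on all sequences, for all experts of finite loss. It is
\emph{achievable} if one strategy does so for all $T$ at once.

\begin{definition}
A loss is $\beta$-\emph{mixable} if for all $a_1,\dots,a_n\in\mathcal A$ and all
probability vectors $\pi$ there is an $a\in\mathcal A$ such that
$\ell(a,y)\le-\beta^{-1}\ln\sum_j\pi_je^{-\beta\ell(a_j,y)}$ for every $y$.
\end{definition}

By Jensen's inequality the property is preserved when $\beta$ is decreased. Square
loss on $[0,1]$ is $2$-mixable and log loss is $1$-mixable. The benchmark for our
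results is the following.

\begin{theorem}[\citealp{Vovk90,Vovk98}]\label{thm:vovk}
Let $\ell$ be $\beta$-mixable and let $\pi$ be a prior on a finite pool. If all
advice is seen, then on every sequence and at every horizon the total loss of the
aggregating algorithm exceeds that of expert $i$ by at most
$\beta^{-1}\ln(1/\pi_i)$.
\end{theorem}

Lower bounds must exclude games in which there is nothing to learn. We say that
$\ell$ has \emph{separation} $\Delta>0$ if there are outcomes $y_+,y_-$ and
predictions $a_+,a_-,a_0$ such that $a_\pm$ minimises $\ell(\cdot,y_\pm)$, $a_0$
minimises $\bar\ell:=\frac12\ell(\cdot,y_+)+\frac12\ell(\cdot,y_-)$, and
\[
\bar\ell(a_0)-\tfrac12\ell(a_+,y_+)-\tfrac12\ell(a_-,y_-)=\Delta .
\]
Square loss has separation $1/4$.

\subsection{Contributions}

Throughout, $C$ denotes an absolute constant, and for $r,B>0$ we write
\[
\kappa_r(B):=e^{-B}+\frac1{rB}.
\]
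Our main result identifies the achievable constant regret profiles.

\begin{theorem}\label{thm:mixable}
Let $\ell$ be bounded and let $B_i\ge1$ for all $i$.
\begin{enumerate}
\item[(a)] If $\ell$ is $\beta$-mixable with $\beta\le1$ and
\begin{equation}\label{eq:kraft}
\sum_i\kappa_m(B_i)\le1,
\end{equation}
then the profile $(CB_i/\beta)$ is achievable.
\item[(b)] If $\ell$ has separation $\Delta$ and $(B_i)$ is achievable, then
$\sum_i\kappa_m(12B_i/\Delta)\le1$.
\end{enumerate}
\end{theorem}

For example, $B_i=3\ln(i+1)+8i\ln^2(i+1)/m$ satisfies \eqref{eq:kraft}. Two queries
per round thus give regret $O(i\ln^2(i+1))$ against the $i$th expert of an infinite
list, at every horizon. On the other hand, no finite budget gives $O(i\ln(i+1))$.

The strategy in (a) blends at most two experts on any round, and its guarantee also
holds with high probability (Theorem~\ref{thm:master}). If more may be blended, the
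constant in Theorem~\ref{thm:vovk} can be kept exactly. For every prior $\pi$,
Theorem~\ref{thm:prior} gives
\[
\regret_i^T\le\frac1\beta\ln\frac1{\pi_i}+\frac{C}{\min\{\beta,1\}\,m\pi_i},
\]
so the price of limited advice is additive and vanishes as $m\to\infty$.

Boundedness cannot be dropped. For log loss the budget is in effect divided by
$\ln T$.

\begin{theorem}\label{thm:log}
Consider log loss on two outcomes, with $T\ge3000$ and $\ln T\le R_i\le\sqrt T$.
Let $r=m/\ln T$.
\begin{enumerate}
\item[(a)] If $\sum_i\kappa_r(R_i)\le1$, then $(CR_i)$ is achievable at horizon $T$.
\item[(b)] If $(R_i)$ is achievable at horizon $T$, then $\sum_i\kappa_r(80R_i)\le1$.
\end{enumerate}
\end{theorem}

Without mixability, the same inequality holds on the scale $\sqrt T$.

\begin{theorem}\label{thm:general}
Let $\sqrt T\le R_i\le T/16$ for all $i$.
\begin{enumerate}
\item[(a)] If $\sum_i\kappa_m(R_i^2/T)\le1$, then $(CR_i)$ is achievable at horizon
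$T$ for every bounded loss, by a player who always follows a queried expert.
\item[(b)] If $(R_i)$ is achievable at horizon $T$ for the loss $|a-y|$ on
$[0,1]\times\{0,1\}$, then $\sum_i\kappa_m(768R_i^2/T)\le1$.
\end{enumerate}
\end{theorem}

\subsection{Related Work}\label{sub:related}

Regret profiles have been studied at the two extremes of feedback.
\citet{Koolen13} analyses the achievable trade-offs with full information.
\citet{Lattimore15} characterises them for $K$-armed bandits, where regret $R$
against a favoured arm forces regret of order $KT/R$ against some other arm.
Theorem~\ref{thm:general} shows that one extra query removes this penalty. With
$m=2$ a favoured expert can be promised $O(\sqrt T)$ while all the others keep the
minimax rate $O(\sqrt{KT})$. We know of no earlier characterisation for budgets
between these extremes.

Prediction with limited advice is due to \citet{Seldin14}. For $K$ experts they
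prove an upper bound of order $\sqrt{(K/m)T\ln K}$ and a lower bound of order
$\sqrt{KT/m}$. The closest work to ours is by \citet{Saad23}, who showed that
constant regret is possible for bounded exp-concave losses. With probability
$1-\delta$ their regret is $O((K/m)\ln(K/\delta))$ for $m\ge3$, and
$O(K^2\ln(K/\delta))$ when the same two experts must be played and observed. Their
lower bound is of order $K/m$. These results concern constant profiles. In that
special case, for $2\le m\le K$ and large $T$, our theorems give the rates
$\Theta\bigl(\sqrt{T(K/m+\ln K)}\bigr)$ and $\Theta(K/m+\ln K)$, and the
high-probability bound $O((K/m)\ln(2/\delta)+\ln K)$. The strategies that attain
them obey the more restrictive protocols of those two papers. In a different model,
where the player earns the best reward among the arms it probes, \citet{Guan26}
obtains a uniform horizon-free bound of order $K/m$.

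Our algorithm estimates differences of losses, following \citet{Thune18}. From
\citet{Saad23} it takes two ideas: paying for the variance of the estimates with
the gain from playing a midpoint, and adding an optimistic quadratic bonus.
Exploring with a flatter distribution than the one used for prediction appears in
\citet{Avner12} and \citet{Rouyer20}. Expert-specific learning rates with matching
penalties are used by \citet{Bubeck17} and \citet{Chen21}.

The analysis follows the scheme of \citet{Reid14}, who obtain constant regret by
telescoping a general translation invariant convex potential in place of
log-sum-exp. \citet{Mhammedi18} showed that with full information this freedom does
not improve on Shannon entropy. Here we use it to control the cost of sampling. Our
potential is defined implicitly, like the shortfall risk measures of
\citet{Follmer02} and the normalisation of \citet{Audibert10}, and its query rates
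resemble the inverse-gap weights of \citet{Abe99}. The counting argument in our
lower bounds is analogous to the density condition of pinwheel scheduling
\citep{Holte89}.

\section{A Harmonic Potential}

An expert that is queried with probability $q$ has loss estimates of size $1/q$, so
its learning rate should be of order $q$ at most. We let the query rate and the
learning rate vary together. An expert that is far from exhausting its promised
regret is queried at a rate inversely proportional to the remaining margin. The
potential is the common shift of the margins that makes these rates fit the budget.

\subsection{Preliminaries}

We need only a two-point consequence of mixability. We state it with a slack, so
that it covers every bounded loss.

\begin{definition}
Let $\eta\in(0,1]$ and $\eps\in[0,1]$. A bounded loss has
$(\eta,\eps)$-\emph{midpoints} if for all $a,a'\in\mathcal A$ there is a possibly
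random prediction $\hat a$ such that, for every $y$,
\[
\E\,\ell(\hat a,y)\le\frac{\ell(a,y)+\ell(a',y)}2
-\eta\bigl(\ell(a,y)-\ell(a',y)\bigr)^2+\eps .
\]
\end{definition}

\begin{lemma}\label{lem:mid}
Every bounded loss has $(\eta,\eta)$-midpoints for all $\eta\in(0,1]$. A bounded
$\beta$-mixable loss with $\beta\le1$ has deterministic $(\beta/9,0)$-midpoints.
\end{lemma}
\begin{proof}
For the first claim, choose between $a$ and $a'$ with a fair coin. For the second,
let $d=\ell(a,y)-\ell(a',y)$. Mixability with equal weights improves on the average
loss by $\beta^{-1}\ln\cosh(\beta d/2)$. This is at least $\beta d^2/9$, because
$\ln\cosh z\ge z^2/2-z^4/12\ge4z^2/9$ for $|z|\le1/2$.
\end{proof}

For an exp-concave loss the second midpoint can be taken to be $(a+a')/2$. Our
potential is built from the function
\[
\phi(u):=\begin{cases}1/(1-u),&u\le0,\\ e^u,&u\ge0.\end{cases}
\]

\begin{lemma}\label{lem:phi}
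Write $q=\min\{1,\phi(u)\}$. The function $\phi$ is increasing and convex, with
$\phi'(u)=q\phi(u)$, and
\begin{equation}\label{eq:phi}
\phi(u+h)\le\phi(u)\bigl(1+qh+2q^2h^2\bigr)\qquad\text{whenever }qh\le1/2 .
\end{equation}
Also, $\phi(\ln m-2B)\le m\kappa_m(B)$ for all $B>0$.
\end{lemma}
\begin{proof}
The formula for $\phi'$ is immediate, and it shows that $\phi'$ is positive and
increasing. The reciprocal $1/\phi$ equals $1-u$ for $u\le0$ and $e^{-u}$ for
$u\ge0$, so it too is convex and differentiable. Its tangent at $u$ gives
$1/\phi(u+h)\ge(1-qh)/\phi(u)$. Since $1/(1-z)\le1+z+2z^2$ for $z\le1/2$, we obtain
\eqref{eq:phi}. Finally, $\phi(\ln m-2B)$ is at most $\phi(\ln m-B)=me^{-B}$ if
$B\le\ln m$, and at most $\phi(-B)\le1/B$ otherwise.
\end{proof}

\subsection{The Potential and Its Curvature}

Fix numbers $B_i>0$ satisfying \eqref{eq:kraft} and learning rates
$\lambda_i\in(0,1]$. Let $\lambda_{\max}=\sup_i\lambda_i$.

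\begin{definition}\label{def:potential}
For a bounded vector $v$, the \emph{potential} $F(v)$ is the unique $c\in\R$ with
\begin{equation}\label{eq:potential}
\sum_i\phi\bigl(\lambda_i(v_i-c)+\ln m-2B_i\bigr)=m .
\end{equation}
Let $u_i$ be the argument of the $i$th term at $c=F(v)$. We associate with $v$ the
quantities
\[
x_i=\phi(u_i),\qquad q_i=\min\{1,x_i\},\qquad
Z=\sum_j\lambda_jq_jx_j,\qquad p_i=\frac{\lambda_iq_ix_i}{Z}.
\]
\end{definition}

The definition makes sense for infinite pools. By \eqref{eq:kraft} we have
$\sum_i1/B_i\le m$, so only finitely many $B_i$ lie below any given level. Hence,
for $c$ bounded from below, all but finitely many terms of \eqref{eq:potential} are
at most $1/B_i$. By dominated convergence the sum is finite and continuous in $c$,
and it decreases strictly from $\infty$ to $0$.

Adding a constant to all coordinates of $v$ adds that constant to $F$ and leaves $p$
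unchanged. This is why differences of losses will be enough.

\begin{lemma}\label{lem:basic}
We have $F(0)\le0$. For all bounded $v,v'$ and all $i$, with $p$ associated with $v$,
\[
F(v)\ge v_i-2B_i/\lambda_i
\qquad\text{and}\qquad
F(v')\ge F(v)+\inner{p,v'-v}.
\]
\end{lemma}
\begin{proof}
At $v=0$ and $c=0$ the sum in \eqref{eq:potential} is at most $m$, by
Lemma~\ref{lem:phi} and \eqref{eq:kraft}. Thus $F(0)\le0$. Next, $x_i\le m$ means
$u_i\le\ln m$, which rearranges to the lower bound on $F(v)$. Finally, if $u'$ is
associated with $v'$, convexity of $\phi$ gives
\[
0=\sum_i\bigl(\phi(u_i')-\phi(u_i)\bigr)\ge\sum_iq_ix_i(u_i'-u_i)
=Z\bigl(\inner{p,v'-v}-F(v')+F(v)\bigr).\qedhere
\]
\end{proof}

The next lemma contains the property for which $F$ was designed. The curvature in
coordinate $i$ carries a factor $q_i$, and these factors sum to at most $m$.

\begin{lemma}\label{lem:curvature}
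Let $v,g$ be bounded, and put $\mu=\inner{p,g}$ and
$V=\sum_ip_i\lambda_iq_i(g_i-\mu)^2$. If $\lambda_iq_i(g_i-\mu)\le1/2$ for all $i$
and $\lambda_{\max}V\le1/64$, then
\[
F(v+g)-F(v)\le\mu+8V .
\]
\end{lemma}
\begin{proof}
Let $h_i=\lambda_i(g_i-\mu-8V)$, so that $q_ih_i\le1/2$. By \eqref{eq:phi},
\begin{align*}
\sum_i\phi(u_i+h_i)-m
&\le Z\Bigl(-8V+2\sum_ip_i\lambda_iq_i(g_i-\mu-8V)^2\Bigr)\\
&\le Z\bigl(-8V+4V+256\lambda_{\max}V^2\bigr)\le0 .
\end{align*}
So the sum defining $F(v+g)$ is at most $m$ at $c=F(v)+\mu+8V$. As that sum is
decreasing in $c$, the claim follows.
\end{proof}

\section{The Harmonic Aggregating Algorithm}

Let the loss be bounded and let $(B_i)$ satisfy \eqref{eq:kraft}. For each expert
choose $(\eta_i,\eps_i)$ such that the loss has $(\eta_i,\eps_i)$-midpoints. Write
$\eps$ for the vector of the $\eps_i$, and set
\[
\lambda_i=\frac{\eta_i}{4000},\qquad
\pi_i=\frac{\kappa_m(B_i)}{\sum_j\kappa_m(B_j)}\ge\frac1{mB_i}.
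\]

\begin{definition}\label{def:haa}
The \emph{harmonic aggregating algorithm} (HAA) starts from $w^0=0$ and plays round
$t$ as follows.
\begin{enumerate}
\item Set $v=w^{t-1}-\eps$ and compute the associated $x$ and $p$. Let
\[
\nu_i=\tfrac13\bigl(p_i+x_i/m+\pi_i\bigr),\qquad
s_i=\tfrac12\bigl(1-(1-\nu_i)^{m-1}\bigr).
\]
\item Draw $I\sim p$, query $I$, and toss a fair coin.
\item On heads, draw $J\sim p$ and query $J$. Let $*$ be a member of $\{I,J\}$ with
the larger $\eta$. Predict an $(\eta_*,\eps_*)$-midpoint of the two pieces of
advice, and set $A=\emptyset$.
\item On tails, predict the advice of $I$. Make $m-1$ independent draws from $\nu$,
and query the set $A$ of experts drawn.
\item With $d_i=\ell_I^t-\ell_i^t$, set $w^t=v+g$, where
\[
g_i=\mathbf 1[i\in A]\,\frac{d_i+\lambda_id_i^2}{s_i}.
\]
\end{enumerate}
\end{definition}

The vector $\nu$ is a distribution because $\sum_ix_i=m$. At most $m$ experts are
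queried, and the update uses only their losses. Given the past, $A$ is independent of
$I$ and $\Prob(i\in A)=s_i$. All our upper bounds follow from the next result.

\begin{theorem}\label{thm:master}
For all experts $i$ and all horizons $T$, the HAA guarantees
\begin{equation}\label{eq:master}
\regret_i^T\le\frac{8000B_i}{\eta_i}+\eps_iT .
\end{equation}
Suppose further that all $\eta_j$ equal $\eta$, that $\eps=0$, and that the midpoints
are deterministic. Then for each $i$ and $\delta\in(0,1)$, with probability at least
$1-\delta$, simultaneously for all $T$,
\begin{equation}\label{eq:whp}
\sum_{t=1}^T\bigl(\ell(\hat a^t,y^t)-\ell_i^t\bigr)
\le\frac{4000}\eta\left(2B_i+\Bigl(22+\frac{120}{m\pi_i}\Bigr)\ln\frac2\delta\right).
\end{equation}
\end{theorem}

We first show that on a single round the gain from the midpoint pays for the growth
of the potential. Fix a round, condition on the past, and drop the superscript $t$.
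Let $\hat\ell$ be the player's loss, averaged over any randomness inside the
midpoint, and let
\[
W=\sum_{i,j}p_ip_j\lambda_i(\ell_i-\ell_j)^2 .
\]

\begin{lemma}\label{lem:round}
There is a random variable $X$ such that
\[
\hat\ell-\ell_I+F(v+g)-F(v)\le X
\qquad\text{and}\qquad
\E X\le\inner{p,\eps}-79W .
\]
If all $\lambda_i$ equal $\lambda$ and $\eps=0$, then also $|X|\le21$ and
$\E X^2\le105W/\lambda$.
\end{lemma}
\begin{proof}
From $(1-\nu_i)^{m-1}\le1/(1+(m-1)\nu_i)$ we get $1/s_i\le2+2/((m-1)\nu_i)$. We use
each of the three terms of $\nu_i$ in turn, together with $|A|\le m-1$ and
$m\le2(m-1)$, to obtain
\begin{equation}\label{eq:sampling}
\sum_{i\in A}\frac{p_i}{s_i}\le8,\qquad
\frac{q_i}{s_i}\le14,\qquad
\frac1{s_i}\le H_i:=2+\frac{12}{m\pi_i}.
\end{equation}
Let $\mu$ and $V$ be as in Lemma~\ref{lem:curvature}, and put
\[
Y=\sum_{i\in A}\frac{p_id_i^2}{s_i}\le8,\qquad
Y'=\sum_{i\in A}\frac{p_i\lambda_id_i^2}{s_i},\qquad
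\bar\lambda=\sum_ip_i\lambda_i .
\]
Since $|d_i+\lambda_id_i^2|\le2|d_i|$, the bounds \eqref{eq:sampling} and the
Cauchy--Schwarz inequality give $|q_ig_i|\le28$ and $\mu^2\le32Y\le16^2$. They also
give
\[
V\le2\sum_ip_i\lambda_iq_ig_i^2+2\bar\lambda\mu^2
\le112Y'+64\bar\lambda Y\le1408\lambda_{\max}.
\]
As $\lambda_{\max}\le1/4000$, both hypotheses of Lemma~\ref{lem:curvature} hold, and
$8V\le3$.

Let $D=-d_J/2-\eta_*d_J^2+\eps_*$ on heads and $D=0$ on tails, so that
$\hat\ell-\ell_I\le D$. Then $X:=D+\mu+8V$ satisfies the first inequality of the
lemma.

To bound its mean, let $\sigma^2=\sum_{i,j}p_ip_j(\ell_i-\ell_j)^2$, which is twice
the variance of the losses under $p$. For each $i$ we have
$\sum_jp_j(\ell_j-\ell_i)^2\ge\sigma^2/2$, and hence $\bar\lambda\sigma^2\le2W$.
Since $\E Y'=W$ and $\E Y=\sigma^2$, it follows that $\E V\le240W$. Because
$\sum_{i,j}p_ip_j(\ell_j-\ell_i)=0$, we have $\E\mu=W$. For the same reason, and
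because $\eta_*\ge\eta_J=4000\lambda_J$ and $\eps_*\le\eps_I+\eps_J$,
\[
\E D\le\tfrac12\bigl(-4000W+2\inner{p,\eps}\bigr).
\]
Adding the three terms gives $\E X\le\inner{p,\eps}+(-2000+1+1920)W$.

In the special case we have $W=\lambda\sigma^2$, and $|D|\le\frac32|d_J|$ on heads.
So $|X|\le\frac32+16+3\le21$. Using $(8V)^2\le24V$,
\[
\E X^2\le3\bigl(\E D^2+\E\mu^2+24\E V\bigr)
\le3\bigl(\tfrac98+32+5760\lambda\bigr)\sigma^2\le105\sigma^2.\qedhere
\]
\end{proof}

\subsection{The proof of Theorem~\ref{thm:master}}

\begin{proof}
On round $t$, Lemma~\ref{lem:basic} with $v'=w^{t-1}$ gives
$\inner{p,\eps}\le F(w^{t-1})-F(v)$. Combining this with Lemma~\ref{lem:round},
\[
\E\bigl[\hat\ell^t-\ell^t_{I^t}\bigr]\le\E\bigl[F(w^{t-1})-F(w^t)\bigr].
\]
The right-hand sides telescope. By Lemma~\ref{lem:basic} again,
\[
\E\sum_{t=1}^T\bigl(\hat\ell^t-\ell^t_{I^t}\bigr)
\le F(0)-\E F(w^T)\le\frac{2B_i}{\lambda_i}-\E w_i^T .
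\]
Given the past and $I^t$, the estimate $g_i^t$ has mean
$d_i^t+\lambda_i(d_i^t)^2\ge d_i^t$. Therefore
$\E w_i^T\ge\E\sum_t(\ell^t_{I^t}-\ell_i^t)-\eps_iT$, and \eqref{eq:master} follows.

For \eqref{eq:whp}, let $\lambda=\eta/4000$ and $U^t=d_i^t-g_i^t$. Now $v=w^{t-1}$,
and the same telescoping holds on every realisation:
\begin{equation}\label{eq:pathwise}
\sum_{t=1}^T\bigl(\hat\ell^t-\ell_i^t\bigr)
\le\frac{2B_i}\lambda+\sum_{t=1}^TX^t+\sum_{t=1}^TU^t .
\end{equation}
We use $e^z\le1+z+z^2$ for $z\le1$. By Lemma~\ref{lem:round}, the conditional mean of
$e^{\lambda X^t/2}$ is at most $1+\frac\lambda2W(-79+\frac{105}2)\le1$. By
\eqref{eq:sampling} we have $|U^t|\le3H_i$. Given the past and $I^t$, the variable
$U^t$ has mean $-\lambda(d_i^t)^2$ and second moment at most $10H_i(d_i^t)^2$. So the
conditional mean of $e^{\lambda U^t/(10H_i)}$ is also at most $1$.

Apply Ville's inequality to the two resulting nonnegative supermartingales. With
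probability at least $1-\delta$, for all $T$,
\[
\sum_{t=1}^TX^t\le\frac2\lambda\ln\frac2\delta
\qquad\text{and}\qquad
\sum_{t=1}^TU^t\le\frac{10H_i}\lambda\ln\frac2\delta .
\]
Substituting into \eqref{eq:pathwise} gives \eqref{eq:whp}.
\end{proof}

Theorem~\ref{thm:mixable}(a) is \eqref{eq:master} with $\eta_i=\beta/9$ and
$\eps_i=0$, which Lemma~\ref{lem:mid} allows. Theorem~\ref{thm:general}(a) is
\eqref{eq:master} with $B_i=R_i^2/T$, $\eta_i=\eps_i=R_i/T$, and the coin-toss
midpoint.

\subsection{Priors and Log Loss}

Splitting the budget into pairs lets us combine the HAA with Theorem~\ref{thm:vovk}.
In this subsection $\pi$ is an arbitrary prior.

\begin{theorem}\label{thm:prior}
Let $\pi_i,\omega_i>0$ with $\sum_i\pi_i\le1$ and $\sum_i\omega_i\le1$. For a bounded
$\beta$-mixable loss, the profile
\[
\frac1\beta\ln\frac1{\pi_i}+\frac{C}{\min\{\beta,1\}\,m\omega_i}
\]
is achievable. For log loss on a finite set $\mathcal Y$ of at least two outcomes,
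the profile $\ln(1/\pi_i)+C\ln(|\mathcal Y|T)/(m\omega_i)$ is achievable at each
horizon $T\ge2$.
\end{theorem}
\begin{proof}
Let $k=\lfloor m/2\rfloor\ge m/3$. Each expert with $\omega_i>1/k$ forms a group by
itself and is always queried. Go through the other experts in order, adding them to a
group until its weight under $\omega$ exceeds $1/k$, and then start a new group. Call
these groups \emph{light}. Each has weight at most $2/k$. All groups but at most one
have weight above $1/k$, so there are at most $k$ groups in total.

In a light group set $B_i=4/(k\omega_i)$. The sum of
$\kappa_2(B_i)\le3/(2B_i)$ over the group is at most $3/4$, so we may run the HAA on
it with budget $2$. The total number of queries is at most $2k\le m$. By
Lemma~\ref{lem:mid} and \eqref{eq:master}, the predictions of the group have regret
at most $C/(\min\{\beta,1\}m\omega_i)$ against its member $i$. Now merge the
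predictions of the groups by Theorem~\ref{thm:vovk}, with prior proportional to their
masses under $\pi$. This costs at most $\beta^{-1}\ln(1/\pi_i)$ against the group
containing $i$.

For log loss, first replace each piece of advice $a$ in a light group by
$(1-1/T)a+1/(|\mathcal Y|T)$. This adds at most $2$ to an expert's total loss, which
is absorbed in the bound because $k\omega_i\le1$. On the convex set of such
predictions, log loss divided by $\ln(|\mathcal Y|T)\ge1$ is bounded and $1$-mixable.
Run the HAA on this rescaled loss, and merge the groups under log loss as before.
\end{proof}

Taking $\pi_i=e^{-R_i}$ and $\omega_i=\ln T/(mR_i)$ proves Theorem~\ref{thm:log}(a).

\section{Necessity of the Inequality}

Each converse bounds the two parts of the sum separately. For the harmonic part we
give one random sequence, the \emph{null sequence}, on which the player must query
every expert at a certain frequency. For the exponential part we use classical
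full-information constructions and the lemma below. A guarantee that holds on every
fixed sequence also holds on average over a random one, even if the comparator is
chosen as a function of the sequence. Once the harmonic sum is known to be finite, the
experts can be numbered in nondecreasing order of their bounds.

\begin{lemma}\label{lem:count}
If $\Delta\in(0,1]$ and $B_j\ge\max\{1,\Delta\lfloor\log_2j\rfloor\}$ for
$j=1,2,\dots$, then $\sum_je^{-6B_j/\Delta}\le1/2$.
\end{lemma}
\begin{proof}
We have $\ln(j+1)\le\lfloor\log_2j\rfloor+1\le2B_j/\Delta$, so the $j$th term is at
most $(j+1)^{-3}$.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:mixable}(b)}

\begin{proof}
In the null sequence the outcomes are independent and uniform on $\{y_+,y_-\}$, and
every expert always advises $a_0$. Fix an expert $i$ and a window of
$n_i=\lceil2B_i/\Delta\rceil\le3B_i/\Delta$ consecutive rounds. Alter the sequence so
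that, within the window, $i$ advises $a_\pm$ when the outcome is $y_\pm$. Run the
player on both sequences with the same outcomes and the same internal randomness.

Consider the regret against $i$ on the altered sequence. Each round before the window
contributes a nonnegative amount in expectation, since $a_0$ minimises $\bar\ell$.
Each round in the window contributes a nonnegative amount on every realisation. Let
$E_t$ be the event that the null run does not query $i$ in the window up to and
including round $t$. On $E_t$ the two runs make the same prediction. The event $E_t$
and the null prediction are jointly independent of $y^t$, so round $t$ contributes at
least $\Delta\Prob(E_t)$. Hence
\[
B_i\ge\Delta n_i\,\Prob(\text{the null run does not query $i$ in the window}),
\]
and this probability is at most $1/2$.

In $T$ rounds the null run therefore queries $i$ at least $\lfloor T/n_i\rfloor/2$
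times in expectation. It makes at most $mT$ queries in all. Summing over any finite
set of experts and letting $T\to\infty$ gives $\sum_i1/(2n_i)\le m$, and so
$\sum_i1/B_i\le6m/\Delta$.

Next, sort the experts, fix $j$, and let $k=\lfloor\log_2j\rfloor$. Over $k$ rounds,
let the first $2^k$ experts advise the $2^k$ strings in $\{a_+,a_-\}^k$, and let the
rest advise $a_0$. With uniform outcomes the player's expected loss is at least
$k\bar\ell(a_0)$. The expert whose string matches the outcomes has expected loss
$k(\bar\ell(a_0)-\Delta)$. So $B_j\ge k\Delta$ and Lemma~\ref{lem:count} applies.
Each of the two parts of $\sum_i\kappa_m(12B_i/\Delta)$ is thus at most $1/2$.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:log}(b)}

\begin{proof}
Identify a prediction with the probability it gives to the outcome $1$. Let
$\rho=T^{-1/2}$ and $L=\ln(1/\rho)\ge4$. In the null sequence the outcomes are
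independent Bernoulli$(\rho)$ variables and every expert advises $\rho$. Fix $i$ and a
window of $n=\lceil4R_i/(\rho L)\rceil\le T$ rounds. Alter the sequence so that,
within the window, $i$ advises $1$ whenever the outcome is $1$. Couple the two runs as
before.

Let $Q_t$ be the event that the null run queries $i$ on round $t$, and let $f$ be the
average of $\Prob(Q_t)$ over the window. Let $E_t$ be the event that $Q_t$ fails and
that no earlier round $s$ of the window has both $Q_s$ and $y^s=1$. Since $Q_s$ is
independent of $y^s$, we have $\Prob(E_t)\ge1-\rho nf-\Prob(Q_t)$.

On $E_t$ the two runs make the same prediction, and $E_t$ and the null prediction are
jointly independent of $y^t$. The entropy of $y^t$ is at least $\rho L$, so the
player's expected loss on round $t$ of the altered sequence is at least
$\rho L\,\Prob(E_t)$. The expected loss of expert $i$ on that round is
$-(1-\rho)\ln(1-\rho)\le\rho$. Rounds outside the window contribute nonnegative
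expected regret. Therefore
\[
R_i\ge\rho nL\bigl(1-(\rho n+1)f-1/L\bigr).
\]
Both $R_i/(\rho nL)$ and $1/L$ are at most $1/4$, so $(\rho n+1)f\ge1/2$. As
$R_i\ge2L$, we have $\rho n+1\le5R_i/L$, and thus $f\ge L/(10R_i)$. Disjoint windows
cover at least half of the $T$ rounds. Summing over the experts gives
$\sum_iL/(20R_i)\le m$, that is, $\sum_i\ln T/R_i\le40m$.

Now sort the experts, fix $j$, and let $k=\min\{\lfloor\log_2j\rfloor,T\}$. On the
first $k$ rounds let the first $2^k$ experts predict the $2^k$ binary strings with
certainty. Let all other advice be $1/2$ and let the outcomes be uniform. Comparing
with the matching expert gives $R_j\ge k\ln2$. Since $R_j\le\sqrt T$, this forces
$k=\lfloor\log_2j\rfloor$, and Lemma~\ref{lem:count} applies with $\Delta=\ln2$. Each
part of $\sum_i\kappa_r(80R_i)$ is at most $1/2$.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:general}(b)}

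\begin{proof}
We use the change of measure of \citet{Auer02}, with a separate bias for each expert.
Under the null law $\Prob_0$, all advice and all outcomes are independent uniform
bits. The law $\Prob_i$ differs only in that expert $i$ agrees with the outcome with
probability $\frac12+\theta$, where $\theta=4R_i/T\le1/4$. Let $N_i$ be the number of
rounds on which $i$ is queried.Under $\Prob_i$ the player's expected loss is $\frac12$ on a round where it does not
query $i$, and at least $\frac12-\theta$ otherwise. So $R_i\ge\theta(T-\E_iN_i)$,
which gives $\E_iN_i\ge3T/4$. By the chain rule, the relative entropy of the player's
observations under $\Prob_0$ with respect to $\Prob_i$ is
\[
-\tfrac12\ln(1-4\theta^2)\,\E_0N_i\le3\theta^2\,\E_0N_i .
\]
If $\E_0N_i\le T/2$, then the two laws are at total variation distance at least $1/4$,
and Pinsker's inequality makes this relative entropy at least $1/8$. Hence
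$\E_0N_i\ge T^2/(384R_i^2)$. The same bound holds when $\E_0N_i>T/2$, because
$R_i^2\ge T$. Since $\sum_i\E_0N_i\le mT$, we obtain $\sum_iT/R_i^2\le384m$.

Sort the experts, fix $j\ge2$, and let $k=\min\{\lfloor\log_2j\rfloor,T\}$. Take $k$
disjoint blocks of $n=\lfloor T/k\rfloor\ge T/(2k)$ rounds. Let the first $2^k$
experts realise all bit patterns that are constant on each block, let all other advice
be $0$, and let the outcomes be uniform. The player's expected loss is $T/2$. By
Khintchine's inequality, a sum of $n$ random signs has mean absolute value at least
$\sqrt{n/2}$. The best of these experts therefore has expected loss at most
$T/2-\frac k2\sqrt{n/2}$, and $R_j\ge\sqrt{kT}/4$. Since $R_j\le T/16$, we must have
$k=\lfloor\log_2j\rfloor$. Lemma~\ref{lem:count} applies to $B_j=R_j^2/T$ with
$\Delta=1/16$, and each part of $\sum_i\kappa_m(768B_i)$ is at most $1/2$.
\end{proof}

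\section{Future Work}

Three questions are not answered by our results.

\subsection*{Exact constants}

We have not optimised the constants, and they are large. Theorem~\ref{thm:prior}
retains the coefficient $1/\beta$ of the logarithmic term. We do not know the best
coefficient of the harmonic term, or which property of the loss determines it.

\subsection*{Adaptive opponents}

The proof of Theorem~\ref{thm:master} conditions on the past at every step. For each
fixed expert it therefore remains valid when advice and outcomes react to earlier
queries. To control all experts at once against such an opponent, one can apply
\eqref{eq:whp} with $\delta\pi_i$ in place of $\delta$, at a logarithmic cost. The
profiles achievable in this stronger sense remain to be characterised.

\subsection*{Sets of good experts}

With full information, the regret against a set of experts of prior mass $\alpha$ is
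of order $\ln(1/\alpha)$, however many experts share that mass.
Theorem~\ref{thm:prior} gives $O(\ln(1/\alpha)+1/(m\alpha))$ when the set is a single
expert. It would be interesting to know whether one strategy can achieve this bound
for all sets simultaneously.

\end{document}
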